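# The Exact Price of Unknown Sparsity in Linear Bandits with Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $d$-dimensional stochastic linear bandits whose target vector has an unknown number $S$ of nonzero coordinates, and whose action sets are chosen by an adversary that reacts to the learner's past actions. For every tuning $C\ge1$, Jin, Jang and Cesa-Bianchi obtained expected regret $\tilde O(\max\{C,S/C\}\sqrt{dT})$ over $T$ rounds. We improve this to
$$\tilde O\Big(\max\big\{C,\ \sqrt S,\ \min\{S,\sqrt d\}/C\big\}\sqrt{dT}\Big)$$
with high probability, and we prove that this family of bounds is the Pareto frontier up to logarithmic factors. In particular, one algorithm attains the known-sparsity rate $\sqrt{SdT}$ for all $S\ge\sqrt d$ at once. On instances with gap $\Delta$ it has regret $\tilde O((S+\sqrt d)d/\Delta)$, which improves the previous $\tilde O(d^2/\Delta)$ and is again optimal. The main tool is a sequential test on held-out rewards that certifies a confidence radius from the data. If the adversary also observes the rewards, our algorithm, suitably tuned, retains the earlier bounds, and we show that those cannot be improved.

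## 1 Introduction

In round $t$ of a stochastic linear bandit problem, a learner is shown a set $\mathcal A_t\subset\mathbb R^d$, selects $A_t\in\mathcal A_t$, and collects a noisy reward with mean $\langle\theta_*,A_t\rangle$. Its regret is the mean reward it loses over $T$ rounds by not knowing $\theta_*$. The `OFUL` algorithm [1] has regret $\tilde O(\min\{d\sqrt T,d^2/\Delta\})$, where $\Delta$ is the smallest suboptimality gap. A learner that is told that $\theta_*$ has at most $S$ nonzero coordinates can reduce this to $\tilde O(\min\{\sqrt{SdT},Sd/\Delta\})$ [2]. The rate $\sqrt{SdT}$ is minimax optimal [18, Section 24.3].

Jin, Jang and Cesa-Bianchi [15] studied the case of unknown $S$, against an adaptive adversary that chooses $\mathcal A_t$ from the learner's earlier actions. Their algorithm `SparseLinUCB` has a parameter $C\ge1$ and expected regret
$$\tilde O\left(\min\left\{\Big(C+\frac SC\Big)\sqrt{dT},\ \Big(d+\frac{S^2}{C^2}\Big)\frac d\Delta\right\}\right).\tag{1}$$
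With $C=1$, the first bound is optimal for $S=1$ but grows to $d^{3/2}\sqrt T$ for dense targets. Matching `OFUL` on dense targets takes $C=\sqrt d$, and then sparsity brings no gain. The second bound is never better than that of `OFUL`. The authors asked whether $S\sqrt{dT}$ and $d^2/\Delta$ are necessary. We answer both questions.

**Main contributions.** Optimality is meant up to logarithmic factors. Proofs are in the appendix.

- We give an algorithm, `HoldoutLinUCB`, with high-probability regret $\tilde O\big((C+\sqrt S+\min\{S,\sqrt d\}/C)\sqrt{dT}\big)$ in the model of [15] (Theorem 2). For $C=1$ this is $\tilde O(\min\{S\sqrt{dT},d\sqrt T\})$, which gains a factor of up to $\sqrt d$ over (1). For $C=d^{1/4}$ it is $\tilde O\big(\sqrt{(S+\sqrt d)dT}\big)$.
- The latter tuning also gives regret $\tilde O((S+\sqrt d)d/\Delta)$ (Theorem 3). To our knowledge, this is the first sparsity-agnostic bound below $d^2/\Delta$ for arbitrary adaptive action sets.
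- We prove matching lower bounds: for the worst-case regret at every $C$ and $S$, and for the rate $(S+\sqrt d)d/\Delta$ (Theorem 5 and Corollary 6).
- We also settle the case of a stronger, *reward-aware* adversary, to which the analysis of [15] extends. Here (1) is optimal. A single version of our algorithm is on the worst-case frontier for both kinds of adversary, without knowing which one it faces.

**Technical challenges.** Let $V_t=I+\sum_{s\le t}A_sA_s^\top$. Without knowing $S$, one can compute an estimate with $\|\hat\theta_t-\theta_*\|^2_{V_t}=\tilde O(S)$. An optimistic algorithm, however, needs to know the size of this error. `SparseLinUCB` guesses it at random in each round. We measure it instead.

For a fixed design, a squared error can be measured to within $\sqrt d$, the standard deviation of a $\chi^2_d$ variable. A bandit design depends on the noise, and this can bias such a measurement by order $d$. We therefore hold out a random half of the rewards and use them only to decide when to double a sparsity estimate. There are $O(\log d)$ doublings, so the held-out noise affects the actions through only $O(\log d\log T)$ bits. It affects the adversary through the same bits. A union bound then restores fixed-design concentration.

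The test must also work with unknown noise variances, and it must not raise false alarms even if the adversary sees the rewards. To this end we correlate each held-out residual with a ridge forecast of that residual. At $\theta_*$, the statistic is a martingale under every adversary. Its power comes from the fact that online ridge regression, as a linear map from outcomes to forecasts, has bounded operator norm.

Errors below $\sqrt d$ cannot be detected. We cover them with a quadratic exploration bonus.

**Table 1.** Regret bounds without logarithmic factors, where $\bar S=\min\{S,\sqrt d\}$. The lower bounds are stated precisely in Corollary 6.

| Reference | Sparsity agnostic | Adversary | Worst case, divided by $\sqrt{dT}$ | Gap bound, divided by $d/\Delta$ |
|---|---|---|---|---|
| [1] | yes | reward-aware | $\sqrt d$ | $d$ |
| [2] | no | reward-aware | $\sqrt S$ | $S$ |
| [15] | yes | either | $C+S/C$ | $d+S^2/C^2$ |
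| **This paper**, upper | yes | adaptive | $C+\sqrt S+\bar S/C$ | $\sqrt d+S+\bar S^2/C^2$ |
| **This paper**, lower | yes | adaptive | $C+\sqrt S+\bar S/C$ | $\sqrt d+S$ |
| **This paper**, lower | yes | reward-aware | $C+S/C$ | $d$ |

### 1.1 Additional related work

**Sparse linear bandits.** The closest work is [15], from which we take the problem and the idea of a dyadic hierarchy of radii. Other sparsity-agnostic results restrict the action sets, for instance to stochastic contexts [22] or to the unit sphere [8]. Jin [14] recently determined the minimax regret with $K$ actions per round against reward-aware adversaries, which that paper calls adaptive. It does not treat sparsity, but its upper bounds also count short sequences of corrections to a learner.

**Model selection.** Regret frontiers are known for multi-armed bandits [16], for linear bandits of unknown dimension [25], and for contextual bandits with nested policy classes [20]. Our lower bounds follow their pattern of charging exploration to a simple instance with a safe action. For i.i.d. contexts, Foster, Krishnamurthy and Luo [10] exploit the fact that a model can be tested faster than it can be learned. The quadratic bonus, and its analysis by completing the square, are due to Hung, Hsieh, Liu and Kumar [12].

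**Adaptive confidence sets.** For non-sequential data, the $\sqrt d$ limit on adaptive confidence sets is classical [19, 23, 21, 7]. So is the change in sparse detection rates at $S=\sqrt d$, with its second-moment proof [4, 13]. Reusing a holdout by counting the possible transcripts comes from adaptive data analysis [9, 6]. Separating samples to regain independence in linear bandits goes back to Auer [3].

## 2 Problem definition

Let $d,T\ge2$. The target satisfies $\|\theta_*\|_2\le1$ and $\|\theta_*\|_0\le S$, where $S\in[d]$ is unknown. Round $t\in[T]$ has three steps:

1. The adversary presents a nonempty compact subset $\mathcal A_t$ of the Euclidean unit ball.
2. The learner selects $A_t\in\mathcal A_t$.
3. The learner observes $X_t=\langle A_t,\theta_*\rangle+\varepsilon_t$.

As in [15], the $\varepsilon_t$ are independent and $1$-subgaussian. They are also independent of the randomization of both players. The regret is
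$$R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{a\in\mathcal A_t}\langle a-A_t,\theta_*\rangle .$$
An instance has *gap* $\Delta$ if, almost surely and in all rounds, every suboptimal action is worse than an optimal one by at least $\Delta$.

An adversary may know $\theta_*$ and use a private random seed. It is *adaptive* if $\mathcal A_t$ is a function of the seed and of $A_1,\dots,A_{t-1}$. This is the definition in [15, Section 2]. It is *reward-aware* if $\mathcal A_t$ may depend on the whole past, including the rewards. We treat both classes together by writing
$$M=\begin{cases}\min\{S,\sqrt d\}&\text{for adaptive adversaries,}\\ S&\text{for reward-aware adversaries.}\end{cases}\tag{2}$$

### 2.1 Estimation and testing on separate samples

Fix $\delta\in(0,1)$ and let $L=\log(4d^2T/\delta)$. Let $\Theta$ be the set of points of the unit ball with coordinates in $(dT)^{-1}\mathbb Z$, and put $\ell(\theta)=(\|\theta\|_0+1)L$.

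After choosing $A_t$, the learner tosses a fair coin $Z_t\in\{0,1\}$. Let $\mathcal T^j_t=\{s\le t:Z_s=j\}$. The rounds in $\mathcal T_t^0$ are used for complexity-penalized least squares [5], which takes the place of the `SeqSEW` forecaster [11] used in [2, 15]:
$$\hat\theta_t=\operatorname*{argmin}_{\theta\in\Theta}\ \sum_{s\in\mathcal T_t^0}(X_s-\langle A_s,\theta\rangle)^2+6\ell(\theta).\tag{3}$$
The rounds in $\mathcal T_t^1$ form the holdout. On them we compute the ridge forecasts
$$\hat X_s=A_s^\top W_{s-1}^{-1}\sum_{r\in\mathcal T^1_{s-1}}A_rX_r,\qquad W_s=I+\sum_{r\in\mathcal T^1_s}A_rA_r^\top,$$
and the statistic
$$\Psi_t(\theta)=\sum_{s\in\mathcal T_t^1}\big(X_s-\langle A_s,\theta\rangle\big)\big(\hat X_s-\langle A_s,\theta\rangle\big).\tag{4}$$
We say that $\theta$ *passes at time $t$* if $\Psi_t(\theta)\le16\sqrt d\,L$.

## 3 A sparse linear bandit algorithm with a tested radius

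Algorithm 1 maintains a sparsity estimate $2^{I_t}$ and raises it only when no vector of that sparsity passes. It has parameters $C\ge1$ and $\Gamma\in[\sqrt d,d]$. An action of width $w=\|a\|_{V_{t-1}^{-1}}$ receives the bonus
$$b_t(w)=80\sqrt{2^{I_t}L}\;w+\min\big\{\beta w^2,\ 80\sqrt{\Gamma L}\;w\big\},\qquad\beta=C\sqrt{T/d}.\tag{5}$$
The first term covers the error that the test has detected. The second covers the error that it may have missed. Ties are broken by fixed measurable rules.

> **Algorithm 1: `HoldoutLinUCB`**
>
> **Input:** $T,\delta,C,\Gamma$.
>
> **Initialization:** $V_0=I$, $\hat\theta_0=0$, $I_0=0$, $n=\lceil\log_2d\rceil$.
>
> For $t=1,\dots,T$:
> 1. Let $I_t$ be the least $i\in\{I_{t-1},\dots,n\}$ such that some $\theta\in\Theta$ with $\|\theta\|_0\le2^i$ passes at time $t-1$. If there is none, let $I_t=n$.
> 2. Receive $\mathcal A_t$ and play $A_t=\operatorname{argmax}_{a\in\mathcal A_t}\ \langle a,\hat\theta_{t-1}\rangle+b_t\big(\|a\|_{V_{t-1}^{-1}}\big)$.
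> 3. Observe $X_t$ and toss $Z_t$.
> 4. Set $V_t=V_{t-1}+A_tA_t^\top$, and update $\hat\theta_t$ and $\Psi_t$ by (3) and (4).

The key lemma says that the sparsity estimate is never too large and, up to an additive $\sqrt d$, always gives a valid radius.

**Lemma 1.** *Against any reward-aware adversary, with probability at least $1-\delta$, the following hold for all $t\in[T]$:*

*(a)* $\|\hat\theta_{t-1}-\theta_*\|_{V_{t-1}}^2\le144\,SL$;

*(b)* $2^{I_t}\le2S$;

*(c) if the adversary is adaptive, then* $\|\hat\theta_{t-1}-\theta_*\|_{V_{t-1}}^2\le6400\,(2^{I_t}+\sqrt d)L$.

This leads to our main result.

**Theorem 2.** *Let $M$ be as in (2) and suppose that $\Gamma\ge M$. With probability at least $1-\delta$, `HoldoutLinUCB` satisfies*
$$R_T\le\Big(2C+180\sqrt S+\frac{1600\,M}{C}\Big)L\sqrt{dT}.$$

The condition on $\Gamma$ requires no knowledge of $S$. The choice $\Gamma=d$ always meets it, and $\Gamma=\sqrt d$ meets it against adaptive adversaries. Taking $\delta=1/T$ gives the same bound on $\mathbb E[R_T]$, up to an additive $2$.

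**An instance-dependent bound.** The cap $\Gamma$ in (5) limits exploration when there is a gap.

**Theorem 3.** *Suppose that $\Gamma\ge M$ and the instance has gap $\Delta$. On the same event as in Theorem 2,*
$$R_T=O\left(\Big(\Gamma+S+\frac{M^2}{C^2}\Big)\frac{dL^2}{\Delta}\right).$$

**Sparsity-agnostic tuning.** Substituting into the two theorems gives the following.

**Corollary 4.** *Against adaptive adversaries, for every $S\in[d]$ and with probability at least $1-\delta$:*

*(i) the tuning $C=d^{1/4}$, $\Gamma=\sqrt d$ gives*
$$R_T=O\left(\min\left\{L\sqrt{(S+\sqrt d)\,dT},\ \frac{(S+\sqrt d)\,dL^2}{\Delta}\right\}\right);$$

*(ii) the tuning $C=1$, $\Gamma=d$ gives $R_T=O\big(L\min\{S\sqrt{dT},\ d\sqrt T\}\big)$;*

*(iii) the tuning $C=d^{1/8}$, $\Gamma=d$ gives $R_T=O\big(d^{1/8}L\sqrt{SdT}\big)$.*

Part (iii) bounds the largest ratio to the known-sparsity rate by $\tilde O(d^{1/8})$. The best ratio that (1) gives is $d^{1/4}$.

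**Remark.** The main theorem of [15] allows any distribution $\{q_s\}$ over radii. Up to logarithms, its bound is $\sqrt{dT}$ times
$$\sum_{s\ge o}\sqrt{2^sq_s}+\sqrt{S/Q},$$
where $2^o$ is of order $S$ and $Q=\sum_{s\ge o}q_s$. Put $C=\sum_s\sqrt{2^sq_s}$. The terms with $s<o$ sum to $O(\sqrt S)$, and $Q\le C^22^{-o}$. So the displayed factor is $\Omega(C+S/C)$. Since $\sqrt S\le C+S/C$, Theorem 2 with $\Gamma=d$ is at least as strong as that theorem, up to logarithms, for every $\{q_s\}$, every $S$, and both classes of adversaries.

## 4 Matching lower bounds

Fix a learner, which may depend on $d$ and $T$. Fix one of the two classes of adversaries, with $M$ as in (2), and let the noise be standard Gaussian. Let $\mathfrak R(S)$ be the supremum of $\mathbb E[R_T]$ over $S$-sparse targets and adversaries in the class. Let $\mathfrak R(S,\Delta)$ be the supremum over those instances that have gap $\Delta$.

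**Theorem 5.** *There are universal constants $c\in(0,1)$ and $d_0$ with the following property. Let $d\ge d_0$, $14\le S\le d$ and $0<\Delta\le c$. In the reward-aware case, assume also $\Delta\le1/\sqrt S$.*

*(i) If $T\ge Md/\Delta^2$, then $\mathfrak R(1,\Delta)\ge cMd/\Delta$ or $\mathfrak R(S,\Delta)\ge\Delta T/8$.*

*(ii) If $T\ge Sd/\Delta^2$, then $\mathfrak R(S,\Delta)\ge cSd/\Delta$.*

**Corollary 6.** *Let $d\ge d_0$.*

*(i) Assume $T\ge d^2/c^2$ in the adaptive case and $T\ge d^4/c^2$ in the reward-aware case. Put $C=\max\{1,\mathfrak R(1)/\sqrt{dT}\}$. Then, for all $S\in[d]$,*
$$\mathfrak R(S)=\Omega\big((C+\sqrt S+M/C)\sqrt{dT}\big).$$

*(ii) Let $\Delta$ be admissible in Theorem 5 for $S=d$, and let $T\ge d^2/\Delta^2$. Suppose that the learner avoids linear regret, in the sense that $\mathfrak R(d,\Delta)<\Delta T/8$. Then, for all $S\in[d]$, we have $\mathfrak R(S,\Delta)=\Omega((S+\sqrt d)d/\Delta)$ in the adaptive case and $\mathfrak R(S,\Delta)=\Omega(d^2/\Delta)$ in the reward-aware case.*

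By part (i), every learner is matched, at all sparsity levels at once and within a factor $O(\log(dT))$, by `HoldoutLinUCB` with some $C$. The ratio $d^{1/8}$ in Corollary 4(iii) is optimal, as one sees by taking $S=1$ and $S=\lceil\sqrt d\rceil$. By part (ii), the gap bound in Corollary 4(i) is optimal too.

## 5 Limitations and open problems

Algorithm 1 searches over sparse vectors, so it is not computationally efficient. The same is true of the algorithms of [2, 15]. We have not optimized constants. The lower bounds need large $d$ and $T$, and their action sets can have size exponential in $S$. The improvement over (1) uses the fact that the adversary sees actions and not rewards. Corollary 6 shows that some such restriction is necessary.

Three questions remain:

1. With $\Gamma=\sqrt d$, we have no guarantee against reward-aware adversaries when $S>\sqrt d$. What is the best gap bound against adaptive adversaries for a learner that must remain safe against reward-aware ones?
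2. How does the threshold move from $\sqrt d$ to $d$ when the adversary sees the rewards with a delay?
3. What are the exact logarithmic factors?

## Appendix A. Notation

Norms without a subscript are Euclidean.

| Symbol | Meaning |
|---|---|
| $m_s(\theta)$ | $\langle A_s,\theta_*-\theta\rangle$, which lies in $[-2,2]$ for $\theta\in\Theta$ |
| $E_t(\theta)$ | $\sum_{s\le t}m_s(\theta)^2$ |
| $E_t^j(\theta)$ | $\sum_{s\in\mathcal T_t^j}m_s(\theta)^2$ |
| $e_s$ | the forecast error $\hat X_s-\langle A_s,\theta_*\rangle$ |
| $\theta^\circ$ | $\theta_*$ with each coordinate rounded toward zero to $(dT)^{-1}\mathbb Z$ |

We have $\theta^\circ\in\Theta$, $\|\theta^\circ\|_0\le S$ and $\|\theta^\circ-\theta_*\|\le1/T$. Hence $E_T(\theta^\circ)\le1$ and $\ell(\theta^\circ)\le2SL$. At most $(2d^2T)^k$ points of $\Theta$ have exactly $k$ nonzero coordinates, so
$$\sum_{\theta\in\Theta}e^{-\ell(\theta)}\le2e^{-L}.\tag{6}$$

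We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. In particular, suppose that each $y_s$ is determined by the past, $A_s$ and $Z_s$. Then for fixed $\eta,x>0$, with probability at least $1-e^{-x}$,
$$\sum_{s\le t}y_s\varepsilon_s\le\frac\eta2\sum_{s\le t}y_s^2+\frac x\eta\qquad\text{for all }t.\tag{7}$$

## Appendix B. Analysis of `HoldoutLinUCB`

### Proof of Lemma 1

Steps 1–3 hold for every reward-aware adversary.

**Step 1: the estimator.** For $x\in[0,1]$ we have $e^{x/3}(1+e^{-x})/2\le1$, because the left side is convex and the inequality holds at both endpoints. The coin $Z_s$ is tossed after $A_s$ is chosen. So for each $\theta\in\Theta$ and $j\in\{0,1\}$, the process $\exp(E_t(\theta)/12-E^j_t(\theta)/4)$ is a supermartingale. By Ville's inequality and (6), outside an event of probability $4e^{-L}$,
$$E_t(\theta)\le3E_t^j(\theta)+12\ell(\theta)\qquad\text{for all }t,\ j,\ \theta\in\Theta.\tag{8}$$
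Next apply (7) with $\eta=1/2$ and $x=\ell(\theta)$, for both signs. Outside an event of probability $4e^{-L}$,
$$\Big|\sum_{s\in\mathcal T_t^0}m_s(\theta)\varepsilon_s\Big|\le\tfrac14E_t^0(\theta)+2\ell(\theta)\qquad\text{for all }t,\ \theta\in\Theta.$$
The objective in (3), minus $\sum_{s\in\mathcal T_t^0}\varepsilon_s^2$, then lies between $\frac12E^0_t(\theta)+2\ell(\theta)$ and $\frac32E^0_t(\theta)+10\ell(\theta)$. By (8), the lower value is at least $E_t(\theta)/6$. Since $\hat\theta_t$ minimizes the objective,
$$\|\hat\theta_t-\theta_*\|_{V_t}^2\le4+E_t(\hat\theta_t)\le4+9E_t(\theta)+60\ell(\theta)\qquad\text{for all }t\ge0,\ \theta\in\Theta.\tag{9}$$
At $\theta=\theta^\circ$, the right side is at most $13+120SL$. This proves (a).

**Step 2: the forecast errors.** In Steps 2 and 3, sums run over $s\in\mathcal T_t^1$. Let $\omega_s=\|A_s\|^2_{W_{s-1}^{-1}}\le1$ and $x_s=\omega_s/(1+\omega_s)$. Expanding the square in Lemma 7 gives
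$$\sum\frac{e_s^2}{1+\omega_s}\le1+\sum\frac{2e_s\varepsilon_s}{1+\omega_s}+\sum x_s\varepsilon_s^2 .$$
By (7) with $\eta=1/4$, the first sum on the right is at most $\frac12\sum e_s^2/(1+\omega_s)+4L$ for all $t$, outside an event of probability $e^{-L}$.

For the second sum, let $g$ be an independent standard Gaussian. For $x\in[0,1]$,
$$\mathbb E\,e^{x\varepsilon_s^2/4}=\mathbb E\,e^{\sqrt{x/2}\,g\varepsilon_s}\le\mathbb E\,e^{xg^2/4}=(1-x/2)^{-1/2}\le e^{x/2}.$$
Also, $\sum x_s\le\sum\log(1+\omega_s)=\log\det W_t\le dL$. By Ville's inequality, $\sum x_s\varepsilon_s^2\le2dL+4L$ for all $t$, outside an event of probability $e^{-L}$.

Together these give $\sum e_s^2\le4(1+8L+2dL)\le26dL$. Now apply (7) to $\pm e_s$ with $\eta=1/(4\sqrt d)$. Outside an event of total probability $4e^{-L}$, for all $t$,
$$\sum e_s^2\le26\,dL\qquad\text{and}\qquad\Big|\sum e_s\varepsilon_s\Big|\le8\sqrt d\,L.\tag{10}$$

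**Step 3: no false alarms.** The summands in (4) equal $(m_s(\theta)+\varepsilon_s)(m_s(\theta)+e_s)$. Therefore
$$\Psi_t(\theta)=E_t^1(\theta)+\sum m_s(\theta)(\varepsilon_s+e_s)+\sum e_s\varepsilon_s.\tag{11}$$
By (7) with $\eta=1$, we have $\sum m_s(\theta^\circ)\varepsilon_s\le\frac12+L$ for all $t$, outside an event of probability $e^{-L}$. By Cauchy–Schwarz and (10),
$$\Psi_t(\theta^\circ)\le1+\big(\tfrac12+L\big)+\sqrt{26dL}+8\sqrt d\,L\le16\sqrt d\,L.$$
So $\theta^\circ$ always passes. By induction, the search in line 1 of Algorithm 1 always succeeds and $I_t\le\lceil\log_2S\rceil$. This proves (b).

**Step 4: vectors that pass are accurate.** Now let the adversary be adaptive. Call $\sigma\in\{0,\dots,n\}^T$ a *schedule* if it is nondecreasing and $\sigma_1=0$. A schedule is determined by the first times, in $\{2,\dots,T,\infty\}$, at which it is at least $1,\dots,n$. So there are at most $T^n$ schedules. The realized sequence $(I_t)$ is always a schedule, since $\Psi_0\equiv0$.

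For each fixed $\sigma$, define *run $\sigma$* on the same probability space. It uses the same adversary, seed, coins and noise variables as the true run, but line 1 is replaced by $I_t=\sigma_t$. By induction on $t$, the true run coincides with run $\sigma$ on the event $\{(I_t)_t=\sigma\}$.

Let $\mathcal G$ be generated by the adversary's seed, all the coins, and the $\varepsilon_s$ with $Z_s=0$. In run $\sigma$, the learner selects actions without using held-out rewards, and the adversary sees only actions. Hence all actions of run $\sigma$ are $\mathcal G$-measurable. Given $\mathcal G$, the held-out noise variables are still independent and $1$-subgaussian.

Fix $\sigma$, $t\in[T]$ and $\theta\in\Theta$. Let $m,e,\varepsilon$ be the vectors with entries $m_s(\theta),e_s,\varepsilon_s$ for $s\in\mathcal T_t^1$, all computed in run $\sigma$. By Lemma 7, $e=K\varepsilon+h$, where $K$ and $h$ are $\mathcal G$-measurable, $\|I+K\|_{\rm op}^2\le12$ and $\|h\|^2\le2$.

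Given $\mathcal G$, the variable $\langle m,(I+K)\varepsilon\rangle$ is subgaussian with variance proxy $12\|m\|^2$. By Chernoff's bound with parameter $1/24$, it is at least $-\|m\|^2/4-24x$ with probability at least $1-e^{-x}$. In addition, $\langle m,h\rangle\ge-\|m\|^2/4-2$.

Take $x=\ell(\theta)+3\sqrt d\,L$. Since $n+1\le3\sqrt d$, we have $T^{n+1}e^{-3\sqrt dL}\le1$. By (6), a union bound over $(\sigma,t,\theta)$ costs probability at most $2e^{-L}$. Outside this event, the inequality
$$\langle m,\varepsilon+e\rangle\ge-\tfrac12E_t^1(\theta)-24\ell(\theta)-74\sqrt d\,L$$
holds for all $t$ and $\theta$ in every run, and therefore in the true run. With (10) and (11), this gives
$$\Psi_t(\theta)\ge\tfrac12E_t^1(\theta)-24\ell(\theta)-82\sqrt d\,L,$$
which is also trivially true for $t=0$.

By Step 3, some $\theta\in\Theta$ with $\|\theta\|_0\le2^{I_t}$ passes at time $t-1$. It satisfies $E^1_{t-1}(\theta)\le48\ell(\theta)+196\sqrt dL$. By (8), $E_{t-1}(\theta)\le156\ell(\theta)+588\sqrt dL$. Since $\ell(\theta)\le2^{I_t+1}L$, inequality (9) yields
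$$\|\hat\theta_{t-1}-\theta_*\|^2_{V_{t-1}}\le4+1464\,\ell(\theta)+5292\sqrt d\,L\le6400\,(2^{I_t}+\sqrt d)L.$$
This proves (c). The excluded events have total probability at most $15e^{-L}\le\delta$. ∎

### Proof of Theorem 2

Work on the event of Lemma 1. Let $\rho_t=\|\hat\theta_{t-1}-\theta_*\|_{V_{t-1}}$. Let $w_t$ and $w_t^*$ be the $V_{t-1}^{-1}$-norms of $A_t$ and of an optimal action. Cauchy–Schwarz and the choice of $A_t$ give
$$r_t\le\big[\rho_tw_t^*-b_t(w_t^*)\big]+\big[\rho_tw_t+b_t(w_t)\big].$$

**Bounding the first term.** We have $\rho_t\le80\sqrt{2^{I_t}L}+80\sqrt{ML}$. This follows from Lemma 1(a) if $M=S$, and from Lemma 1(c) otherwise. Since $\Gamma\ge M$, every $w\ge0$ satisfies
$$\rho_tw-b_t(w)\le\max\big\{80\sqrt{ML}\,w-\beta w^2,\ 0\big\}\le\frac{1600ML}{\beta}.$$

**Bounding the second term.** By Lemma 1(a) and (b), $\rho_t+80\sqrt{2^{I_t}L}\le126\sqrt{SL}$. Hence
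$$r_t\le\frac{1600ML}\beta+126\sqrt{SL}\,w_t+\min\big\{\beta w_t^2,\ 80\sqrt{\Gamma L}\,w_t\big\}.\tag{12}$$

Because $w_t\le1$, the usual potential argument gives
$$\sum_tw_t^2\le2\sum_t\log(1+w_t^2)=2\log\det V_T\le2dL,$$
and so $\sum_tw_t\le\sqrt{2dLT}$. Sum (12) using the first entry of the minimum, and substitute $\beta=C\sqrt{T/d}$. ∎

### Proof of Theorem 3

Each $r_t$ is zero or at least $\Delta$, so $R_T\le\sum_tr_t^2/\Delta$. Using the second entry of the minimum in (12),
$$\sum_tr_t^2=O\Big(\frac{TM^2L^2}{\beta^2}+(S+\Gamma)L\sum_tw_t^2\Big)=O\Big(\Big(\frac{M^2}{C^2}+S+\Gamma\Big)dL^2\Big).\qquad∎$$

## Appendix C. Analysis of the lower bounds

### Proof of Theorem 5

The adversary offers one safe action and many probes, and it removes a direction from the probes once that direction has been measured often. A reward-aware adversary also cancels the posterior mean of the signal. Reward-dependent designs are used for other lower bounds in [17, 14].

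**Parameters.** Let $p=M$ for part (i) and $p=S$ for part (ii). Set $\kappa=2^{-20}$ and $d_0=2^{26}$, and take $c\le2^{-14}$.

Let $s$ be the largest multiple of $12$ not exceeding $\min\{p-2,\ 2^{-22}d\}$. Let $q$ be the largest power of two with $sq\le d-2$. Then $s\ge\max\{12,2^{-23}p\}$, $sq\ge d/4$ and $q\ge1/\kappa$. Put
$$\Lambda=\frac{\kappa s}{128\Delta^2}\ge1,\qquad N=\lfloor\kappa sq\Lambda\rfloor .$$
For a universal $c_1>0$, we have $c_1pd/\Delta^2\le N\le T/2$.

Let $\mathcal U\subset\mathbb R^{sq}$ be the set from Lemma 8, and let $\nu$ be the uniform law on it. We work in $\mathbb R\times\mathbb R^{sq}\times\mathbb R$, padded with zeros to dimension $d$. The targets are
$$\theta_0=16\Delta\,(1,0,0),\qquad\theta_u=16\Delta\,(1,u,1)\quad(u\in\mathcal U).$$
They lie in the unit ball. The first is $1$-sparse, and the others have $s+2\le S$ nonzero coordinates.

**The common adversary.** Let $y_t$ be twice the middle block of $A_t$, and let $H_t=\sum_{r\le t}y_ry_r^\top$. Let $P_t$ be the orthogonal projection onto the eigenspaces of $H_{t-1}$ with eigenvalue at least $\Lambda$, and let $\Pi_t=I-P_t$.

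The adversary always offers the safe action $(5/16,0,0)$. As long as fewer than $N$ probes have been played, it also offers the probes
$$a_t(v)=\tfrac12\big(0,\ \Pi_tv,\ -\langle\Pi_tv,\mu_t\rangle\big),\qquad v\in\mathcal U.$$
For part (ii), and for the adaptive case of part (i), take $\mu_t=0$. The adversary is then adaptive. For the reward-aware case of part (i), let $\mu_t$ be the mean of $u\in\mathcal U$ under weights proportional to $\exp(-\frac12\sum_{r<t}(X_r-\langle A_r,\theta_u\rangle)^2)$. All actions lie in the unit ball.

We have $P_ty_t=0$ and $\|y_t\|\le1$. Adding $y_ty_t^\top$ therefore leaves $H_{t-1}$ unchanged on the range of $P_t$, and keeps the other eigenvalues below $\Lambda+1$. Hence the ranges of the $P_t$ increase with $t$, and
$$H_T\preceq2\Lambda I,\qquad\operatorname{rank}P_T\le N/\Lambda\le\kappa sq.\tag{13}$$

We include the learner's random seed in the history, so that $A_t$ is determined by the history before round $t$. Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the history under $\theta_0$ and $\theta_u$ with this adversary. Let $\bar{\mathbb P}$ be the joint law of $U\sim\nu$ and a history drawn from $\mathbb P_U$. Under $\bar{\mathbb P}$, the process $\mu_t$ is either zero or the posterior mean of $U$.

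**The good probe survives.** The mean of $X_t$ under $\theta_u$ exceeds its mean under $\theta_0$ by $\zeta_t(u)=8\Delta\langle y_t,u-\mu_t\rangle$. Centering does not increase a conditional second moment, so (13) gives
$$\bar{\mathbb E}\sum_t\zeta_t(U)^2\le64\Delta^2\,\bar{\mathbb E}\,[U^\top H_TU]\le\kappa s.\tag{14}$$
By the chain rule, $\mathrm{KL}(\bar{\mathbb P}\,\|\,\nu\otimes\mathbb P_0)\le\kappa s/2$.

Let $P$ be any orthogonal projection of rank at most $\kappa sq$ that is determined by the history. Rank one is allowed, as $\kappa sq\ge1$. We apply the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^f$ to $f=s\|PU\|^2/576$. By Lemma 8(b),
$$\bar{\mathbb E}\|PU\|^2\le\frac{576}s\Big(\frac{\kappa s}2+\kappa s\Big)=864\kappa.\tag{15}$$
This applies to $P_T$. Applied to the projection onto $\mu_T$, it gives $\bar{\mathbb E}\|\mu_T\|^2\le864\kappa$ by Jensen's inequality. Define
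$$\mathcal E=\big\{\|P_tU\|+\|\mu_t\|\le\tfrac14\ \text{ for all }t\in[T]\big\}.$$
We have $\|P_tU\|\le\|P_TU\|$, and $(\mu_t)$ is a martingale. By the inequalities of Markov and Doob,
$$\bar{\mathbb P}(\mathcal E^c)\le2\cdot64\cdot864\,\kappa<\tfrac18.\tag{16}$$

**Gaps.** The safe action has mean $5\Delta$ under every target. Under $\theta_0$ all probes have mean zero, so this instance has gap $\Delta$.

Under $\theta_u$, the probe $a_t(v)$ has mean $8\Delta\langle\Pi_tv,u-\mu_t\rangle$. If $\|P_tu\|+\|\mu_t\|\le1/4$, this is within $2\Delta$ of $8\Delta\langle v,u\rangle$. By Lemma 8(a), the mean is then at least $6\Delta$ for $v=u$ and at most $4\Delta$ for $v\ne u$. So $a_t(u)$ is optimal by a margin of $\Delta$.

Pair $\theta_u$ with the adversary that copies the common one until the first round with $\|P_tu\|+\|\mu_t\|>1/4$, and offers only the safe action from that round on. This adversary belongs to the same class, and the instance has gap $\Delta$. On $\mathcal E$, the two adversaries produce the same interaction. Therefore
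$$\mathfrak R(S,\Delta)\ge\bar{\mathbb E}[R_T\mathbb 1_{\mathcal E}].\tag{17}$$

**Part (ii).** Probes are on offer in every round $t\le N$. Choose $v_t\in\mathcal U$ by a fixed rule so that $A_t=a_t(v_t)$ whenever $A_t$ is a probe. By (15),
$$\bar{\mathbb P}(v_t=U)\le\bar{\mathbb E}\langle v_t,U\rangle^2\le\tfrac18 .$$
On $\mathcal E\cap\{v_t\ne U\}$ we have $r_t\ge\Delta$. By (16) and (17), $\mathfrak R(S,\Delta)\ge\frac34\Delta N$.

**Indistinguishability.** For part (i), let $\mathbb Q$ be the law of the history under $\bar{\mathbb P}$. We claim that
$$\mathrm{TV}(\mathbb Q,\mathbb P_0)\le\tfrac18.\tag{18}$$

*Adaptive case.* Here $\mu_t=0$ and $s\le\sqrt d$, so $s/q\le4$. For any $z\in\mathbb R^{sq}$, consider the target $16\Delta(1,z,1)$. Append to the history an observation $Y\sim\mathcal N(8\Delta BZ_0,I)$ with $Z_0=z$, where $B=(2\Lambda I-H_T)^{1/2}$. The case $z=0$ extends $\mathbb P_0$. The likelihood ratio of the extended history with respect to that case is
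$$\mathcal L_z=\exp\Big(8\Delta\Big\langle z,\ \sum_ty_tX_t+BY\Big\rangle-\frac{\kappa s}2\|z\|^2\Big).$$
We have $\mathbb E_0\mathcal L_z=1$ for every $z$, and $\mathcal L_u\mathcal L_{u'}=\mathcal L_{u+u'}\,e^{\kappa s\langle u,u'\rangle}$. Let $U,U'$ be independent with law $\nu$. By Lemma 8(c), the $\chi^2$-divergence between the extended mixture and the extended null is
$$\mathbb E\,e^{\kappa s\langle U,U'\rangle}-1\le e^{48\kappa^2}-1 .$$
Since $\mathrm{TV}\le\sqrt{\chi^2}$, and discarding $Y$ cannot increase total variation, (18) follows.

*Reward-aware case.* Given the past, $\zeta=\zeta_t(U)$ is centered, satisfies $|\zeta|\le16\Delta\le1$, and has variance $\tau_t\le64\Delta^2$. The conditional law of $X_t-\langle A_t,\theta_0\rangle$ is a mixture of $\mathcal N(\zeta,1)$ under $\mathbb Q$, and is $\mathcal N(0,1)$ under $\mathbb P_0$.

Let $\zeta'$ be a conditionally independent copy of $\zeta$. The $\chi^2$-divergence between these two laws is $\mathbb Ee^{\zeta\zeta'}-1$. This is at most $\tau_t^2$, because $e^x\le1+x+x^2$ on $[-1,1]$. By the chain rule, the bound $\mathrm{KL}\le\chi^2$, and (14),
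$$\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le64\Delta^2\,\bar{\mathbb E}\sum_t\tau_t\le64\Delta^2\kappa s\le64\kappa.$$
Pinsker's inequality gives (18).

**Part (i).** Let $F$ be the event that fewer than $N$ probes are played in the $T$ rounds. If $\mathbb P_0(F)\le1/2$, then $\mathfrak R(1,\Delta)\ge\frac52\Delta N$.

Otherwise, (16) and (18) give $\bar{\mathbb P}(F\cap\mathcal E)\ge1/4$. On $F\cap\mathcal E$, the good probe is on offer in every round, while the safe action is played at least $T-N\ge T/2$ times. By (17), $\mathfrak R(S,\Delta)\ge\Delta T/8$.

Both parts follow with $c=\min\{2^{-14},3c_1/4\}$. ∎

### Proof of Corollary 6

(i) For $T\ge d$, with the standard basis as the action set, every learner has regret $\Omega(\sqrt{dT})$ on some $1$-sparse target in the unit ball [18, Theorem 24.3 with sparsity one]. Hence $\mathfrak R(S)\ge\mathfrak R(1)=\Omega(C\sqrt{dT})$. This settles $S<14$.

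Let $S\ge14$. Theorem 5(ii) with $\Delta=\sqrt{Sd/T}$ gives $\mathfrak R(S)\ge c\sqrt{SdT}$. If $c^2M<4C^2$, then $M/C=O(C)$ and we are done.

Otherwise, take $\Delta=\frac{cM}{2C}\sqrt{d/T}$, so that $T\ge Md/\Delta^2$. The assumption on $T$ makes both of our choices of $\Delta$ admissible. Since $cMd/\Delta=2C\sqrt{dT}>\mathfrak R(1)$, the first alternative of Theorem 5(i) fails. Therefore
$$\mathfrak R(S)\ge\frac{\Delta T}8=\frac{cM}{16C}\sqrt{dT}.$$

(ii) Apply Theorem 5(i) with $S=d$. It gives $\mathfrak R(1,\Delta)\ge cd^{3/2}/\Delta$ in the adaptive case and $\mathfrak R(1,\Delta)\ge cd^2/\Delta$ in the reward-aware case. The claim follows from $\mathfrak R(S,\Delta)\ge\mathfrak R(1,\Delta)$ and, for $S\ge14$, from Theorem 5(ii). ∎

## Appendix D. Supporting lemmas

The first inequality below follows from a known identity for online ridge regression [24]. We include the short proof.

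**Lemma 7.** *Let $a_1,\dots,a_r$ lie in the unit ball, and let $\vartheta\in\mathbb R^d$ and $z\in\mathbb R^r$. Put $W_i=I+\sum_{j\le i}a_ja_j^\top$, $\omega_i=\|a_i\|^2_{W_{i-1}^{-1}}$ and*
$$e_i=a_i^\top W_{i-1}^{-1}\sum_{j<i}a_j\big(\langle a_j,\vartheta\rangle+z_j\big)-\langle a_i,\vartheta\rangle .$$
*Then*
$$\sum_{i=1}^r\frac{(z_i-e_i)^2}{1+\omega_i}\le\|\vartheta\|^2+\|z\|^2 .$$
*Moreover, $e=Kz+h$, where $K$ and $h$ do not depend on $z$, $\|I+K\|^2_{\rm op}\le12$ and $\|h\|^2\le2\|\vartheta\|^2$.*

*Proof.* Let $g_i=-\vartheta+\sum_{j\le i}a_jz_j$ and $\Phi_i=\|g_i\|^2_{W_i^{-1}}$. Then $e_i=a_i^\top W_{i-1}^{-1}g_{i-1}$. By the Sherman–Morrison formula,
$$\Phi_i-\Phi_{i-1}=2e_iz_i+\omega_iz_i^2-\frac{(e_i+\omega_iz_i)^2}{1+\omega_i}=z_i^2-\frac{(z_i-e_i)^2}{1+\omega_i}.$$
Summing, with $\Phi_0=\|\vartheta\|^2$ and $\Phi_r\ge0$, gives the inequality.

The vector $e$ is linear in $(z,\vartheta)$, so $e=Kz+h$ with $h$ linear in $\vartheta$. Recall that $\omega_i\le1$. Taking $z=0$ gives $\|h\|^2\le2\|\vartheta\|^2$. Taking $\vartheta=0$ gives $\|I-K\|_{\rm op}\le\sqrt2$. Hence $\|I+K\|_{\rm op}\le2+\sqrt2<\sqrt{12}$. ∎

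The next lemma uses a standard random linear code.

**Lemma 8.** *Let $s=12k$ with $k\ge1$, and let $q\ge2^{13}$ be a power of two. There is a finite set $\mathcal U\subset\mathbb R^{sq}$ of $s$-sparse unit vectors such that, for independent uniform $U,U'\in\mathcal U$:*

*(a) $\langle u,v\rangle\le1/4$ for all distinct $u,v\in\mathcal U$;*

*(b) $\mathbb E\exp(s\|PU\|^2/576)\le\exp(\operatorname{rank}(P)/q)$ for every orthogonal projection $P$;*

*(c) $\mathbb E\exp(\kappa s\langle U,U'\rangle)\le\exp(12\kappa^2s/q)$ for $0\le\kappa\le1/12$.*

*Proof.* Let $\mathbb F$ be the field with $2q$ elements, and let $G\in\mathbb F^{s\times2k}$ be uniformly random. The probability that $Gx$ has at least $3k$ zeros for some $x\ne0$ is at most $(2q)^{2k}\,2^s(2q)^{-3k}$. The probability that some $k$ rows are linearly dependent is at most $2^s(2q)^k(2q)^{-2k}$. Each bound is at most $4^{-k}$, so we can fix a $G$ for which neither event occurs.

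Fix a bijection $\phi$ from $\mathbb F$ to the $2q$ signed standard basis vectors of $\mathbb R^q$. Define
$$\mathcal U=\Big\{s^{-1/2}\big(\phi((Gx)_1),\dots,\phi((Gx)_s)\big):x\in\mathbb F^{2k}\Big\}.$$
Vectors from distinct $x$ agree in fewer than $3k=s/4$ blocks, and the other blocks contribute at most zero to the inner product. This proves (a).

Write $\sqrt s\,U=\xi_1+\dots+\xi_{12}$, where $\xi_j$ keeps the $j$-th group of $k$ blocks and is zero elsewhere. Any $k$ rows of $G$ are linearly independent, so the blocks within a group are independent uniform signed basis vectors.

For (b), we have $s\|PU\|^2/576\le\frac1{12}\sum_j\|P\xi_j\|^2/4$. By convexity, it suffices to bound $\mathbb E\exp(\|P\xi_j\|^2/4)$ for each $j$. Condition on the support $J$ of $\xi_j$, and let $g$ be a standard Gaussian vector. The signs are independent and $1$-subgaussian, so
$$\mathbb E\big[e^{\|P\xi_j\|^2/4}\,\big|\,J\big]=\mathbb E\big[e^{\langle Pg,\xi_j\rangle/\sqrt2}\,\big|\,J\big]\le\mathbb E_g\,e^{\|(Pg)_J\|^2/4}=\det\big(I-\tfrac12P_{JJ}\big)^{-1/2}.$$
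As $0\preceq P_{JJ}\preceq I$, the right side is at most $e^{\operatorname{tr}P_{JJ}/2}\le\prod_{i\in J}(1+P_{ii})$. The set $J$ contains one independent uniform index from each block of the group. So the product has expectation at most $\exp(\operatorname{tr}P/q)$.

For (c), decompose $U'$ in the same way. By convexity,
$$\mathbb E\,e^{\kappa s\langle U,U'\rangle}\le\frac1{12}\sum_j\mathbb E\,e^{12\kappa\langle\xi_j,\xi_j'\rangle}=\Big(1+\frac{\cosh(12\kappa)-1}q\Big)^k\le e^{144\kappa^2k/q}=e^{12\kappa^2s/q}.\qquad∎$$
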